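# Structured Approximation of Concave Matrix Functions Without the Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a positive-semidefinite matrix accessed through matrix–vector products (matvecs), and let $f$ be increasing and concave. We show that every algorithm that finds a constant-factor structured approximation in the spectral norm can be run on $f(A)$ at nearly the cost of running it on $A$. The only condition is that $f(0)=0$ and $f(x)/x^p$ is nondecreasing for some $p>0$. At accuracy $\delta$, the overhead is $(\log 1/\delta)^{O(1/p)}$, whereas polynomial approximation of $x^p$ costs $\delta^{-1/(2p)}$. This gives algorithms for banded, hierarchical and low-rank-corrected approximations of $f(A)$ whose dependence on the accuracy is exponentially better. Two lower bounds, valid for all adaptive randomized algorithms, show that the growth condition is necessary and that the exponent $1/p$ is optimal up to a constant.

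## 1 Introduction

A matrix function $f(A)$ is usually too large to store, so many computations replace it with a structured approximation.

- **Sampling.** A banded or hierarchical approximation of $A^{1/2}$ produces cheap, approximate samples from a Gaussian with covariance $A$.
- **Fractional operators.** A hierarchical approximation of $A^p$ is a fast surrogate for a nonlocal operator.
- **Updating.** When $A$ changes, one may keep an old value of $f(A)$ and seek a low-rank correction (Beckermann et al., 2018).

When $A$ is available only through matvecs, the standard method has two layers. A *learner* recovers the structure from $Q$ products with its input, and a Krylov method supplies each product with $f(A)$ from $t$ products with $A$. The total is $Qt$ matvecs. For $x^p$ on $[0,1]$ with $0<p<1$, uniform error $\delta$ requires degree $t\asymp\delta^{-1/(2p)}$.

For low-rank structure the factor $t$ can be avoided by applying $f$ to a Nyström approximation of $A$ (Persson & Kressner, 2023). Anonymous (2026) extends this to concave $f$, uses it to accelerate trace estimation, and asks which other tasks involving $f(A)$ can be accelerated.

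That shortcut is special to low rank. Other structures are not preserved by $f$, and an error $\delta$ in $A$ can become an error $\delta^p$ in $A^p$. We show that the factor $t$ can nevertheless be avoided for every structure.

### 1.1 Contributions

Our method lets the learner's current output speed up its next queries. It rests on two observations. The first is:

> *One approximation $B\approx f(A)$ yields an approximation of $A(A+sI)^{-1}$ at every scale $s$.*

These approximations can be poor preconditioners for $A$. However, each is accurate enough to pass from its own scale to a much smaller one. The second observation controls the errors made in those passages:

> *An error of the form $Y\mapsto W^\top YW$, with $W\approx I$, is not amplified at smaller scales.*

Each passage multiplies the cost by four, and $O(p^{-1}\log\log(1/\delta))$ passages suffice.

#### 1.1.1 Summary of results

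1. **Refinement.** Given $f(A)$ to error $\delta$, we can apply it to error $\delta/2$ with polylogarithmically many matvecs (Theorem 3.4). The routine is deterministic, its cost is independent of the dimension, and $f$ need not be smooth or operator monotone.
2. **Every structure.** Any spectral-norm learner with a constant or polylogarithmic approximation factor transfers to $f(A)$ with polylogarithmic overhead (Theorem 3.3).
3. **A complete classification.** For concave $f$ on $[0,\infty)$ with $f(0)=0$, such a transfer exists exactly when $f(x)/x^p$ is nondecreasing for some $p>0$. For $x^p$ with $p\le1/4$, the optimal overhead is $(\log1/\delta)^{\Theta(1/p)}$ (Theorem 5.1).

We count matvecs in exact arithmetic. The constants are large, and we make no claim about wall-clock time.

**Algorithm 1. Structured approximation by refinement**

*Input:* matvec access to $0\preceq A\preceq bI$, function $f$, learner with factor $\alpha$, tolerance $\delta$.

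1. Set $B_0=0$, $\delta_j=2^{-j}f(b)$, and $J=\max\{1,\lceil\log_2(f(b)/\delta)\rceil\}$.
2. For $j=0,\dots,J-1$:
   - Build $M_j$ by Theorem 3.4 from the symmetric part of $B_j$, with error bound $\delta_j$ and $K=16\alpha$.
   - Run the boosted learner (Section 3.5) on $M_j$ to obtain $B_{j+1}$.
   - If $j\ge1$ and $\|B_{j+1}-B_j\|>2\delta_j$, return $B_j$.
3. Return $B_J$.

### 1.2 Related work

**Low-rank approximation of matrix functions.** The closest results transfer low-rank guarantees from $A$ to $f(A)$. They cover operator monotone functions (Persson & Kressner, 2023; Persson et al., 2025) and, in the Frobenius norm, concave functions (Anonymous, 2026; Colbrook & Stepaniants, 2026).

**Structured approximation.** Learners are known for fixed sparsity patterns, hierarchical matrices and finite families, with Frobenius-norm guarantees (Amsel et al., 2024; Chen et al., 2024; Amsel et al., 2025). Park & Nakatsukasa (2023) recover sparse $f(A)$ from products with $A$, paying a Krylov degree for each query.

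**Preconditioning.** Learning a structured matrix in stages, each preconditioned by the last, appears in Jambulapati et al. (2023). Nested polynomial preconditioners go back to Axelsson & Vassilevski (1989). Our passage between scales combines a Newton–Schulz step with an identity from relative perturbation theory (Li, 1998).

**Lower bounds.** We adapt the reduction of adaptive algorithms to Krylov data from Chewi et al. (2024); see also Dereziński et al. (2026). Our hard instance resembles the subdivision gadget of Oliveira & Terhal (2008). Sign-twisted periodic Jacobi matrices also appear in quantum lower bounds (Zhang & Shao, 2026).

## 2 Preliminaries

Matrices are real, and $\|\cdot\|$ is the spectral norm. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. We write $f'$ for the right derivative.

Computation with known matrices is free. A matrix has *cost* $q$ if it is a fixed expression in $A$ and known matrices, built from sums and products, that can be applied to a vector with $q$ matvecs. Our expressions are chosen without querying $A$. Their costs and symmetry therefore hold even when an accuracy hypothesis fails.

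We invert by Neumann series. If $H$ is symmetric with spectrum in $[a,c]\subset(0,\infty)$, then

$$\Big\|H^{-1}-c^{-1}\sum_{i<d}(I-H/c)^i\Big\|\le\tau\quad\text{for } d\ge\frac ca\log\frac1{a\tau}.\tag{1}$$

## 3 Structured approximation by refinement

**Definition 3.1 (Growth exponent).** A function $f:[0,b]\to[0,\infty)$ has *growth exponent* $p\in(0,1]$ if it is concave, $f(0)=0<f(b)$, and $f(x)/x^p$ is nondecreasing.

Examples include $x^p$, the nonsmooth function $\min\{x,\sqrt x\}$, and $-x\log x$ on $[0,b]$ with $b<1/e$.

**Definition 3.2 (Learner).** Let $\mathcal F$ be a nonempty set of $n\times n$ matrices, and let $\alpha\geq1$. A *$(Q,\alpha)$-learner* makes at most $Q$ products with a symmetric matrix $M$ and returns $B\in\mathcal F$. For every $M$, it satisfies $\|M-B\|\le\alpha\inf_{B'\in\mathcal F}\|M-B'\|$ with probability at least $2/3$.

In both main theorems, $f$ has growth exponent $p$ on $[0,b]$, $0\preceq A\preceq bI$, $0<\delta\le f(b)$, and $R=f(b)/\delta$.

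**Theorem 3.3 (Structured approximation).** *Suppose $\mathcal F$ has a $(Q,\alpha)$-learner, and put $\mathrm{OPT}=\inf_{B'\in\mathcal F}\|f(A)-B'\|$. With probability at least $0.99$, Algorithm 1 returns $B\in\mathcal F$ with*

$$\|f(A)-B\|\le60\alpha\,\mathrm{OPT}+\delta,$$

*using*

$$Q\cdot\big(2\alpha p^{-1}\log(eR)\big)^{O(1/p)}\ \text{ matvecs with }A.$$

*If $\mathrm{OPT}\le\delta$ and $0<\varepsilon\le1$, a variant achieves error $\alpha\,\mathrm{OPT}+\varepsilon\delta$ with probability at least $0.65$, at $\varepsilon^{-O(1/p)}$ times this cost.*

**Theorem 3.4 (Refinement).** *Suppose we know a symmetric $B$ with $\|f(A)-B\|\le\delta$. For every $K\ge2$, we can construct a symmetric $M$ with*

$$\|M-f(A)\|\le\delta/K\qquad\text{and cost}\qquad\big(Kp^{-1}\log(eR)\big)^{O(1/p)}.$$

For the proofs, rescale so that $b=f(b)=1$. Definition 3.1 gives

$$\frac xy\le\frac{f(x)}{f(y)}\le\Big(\frac xy\Big)^p\quad(0<x\le y\le1),\qquad p\,\frac{f(x)}x\le f'(x)\le\frac{f(x)}x\quad(0<x<1).\tag{2}$$

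Let $g=f^{-1}$, extended to $\mathbb R$ by $0$ on the left and $1$ on the right. In Sections 3.1–3.4, $B$ is as in Theorem 3.4.

### 3.1 Ingredient 1: An approximation at every scale

For $L\ge1$ and $x\ge0$, define

$$\mu_L(x)=\frac{Lx}{1+(L-1)x}.$$

This map fixes $0$ and $1$ and magnifies the scale $1/L$. It satisfies $\mu_N\circ\mu_L=\mu_{NL}$.

**Imported Theorem 3.5 (Aleksandrov & Peller, 2010).** *There is an absolute constant $C_0\ge2$ with the following property. If $h$ is Lipschitz and $X,X'$ are symmetric with spectra in $[-2,2]$ and $\|X-X'\|\le\tau\le1$, then*

$$\|h(X)-h(X')\|\le C_0\operatorname{Lip}(h)\,\tau\log(e/\tau).$$

Put $\ell=C_0\log(e/\delta)$.

**Lemma 3.6.** *The known matrix $Z_L=\mu_L(g(B))\succeq0$ satisfies*

$$\|\mu_L(A)-Z_L\|\le\theta(L):=\frac{\ell\delta}{p\,f(1/L)}.$$

*Moreover, $\theta(L)\ge\delta$ and $\theta(NL)\ge N^p\theta(L)$ for $N\ge1$.*

*Proof.* For $x\in(0,1)$ we have $1+(L-1)x\ge\max\{1,Lx\}$, so $x\mu_L'(x)\le\min\{Lx,1\}$. By (2),

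$$xf'(x)\ge p\min\{Lx,1\}f(1/L).$$

Hence $\operatorname{Lip}(\mu_L\circ g)\le1/(pf(1/L))$. Apply Imported Theorem 3.5 to $f(A)$ and $B$. The remaining claims follow from (2). ∎

### 3.2 Ingredient 2: Congruences

Applying $\mu_L$ can multiply an additive error by $L$. A congruence error suffers no such growth.

**Lemma 3.7.** *Let $\phi(y)=\int y/(1+ty)\,d\nu(t)$ be finite, where $\nu$ is a positive measure on $[0,\infty)$. If $Y\succeq0$ and $\|W-I\|\le\tau\le1/4$, then*

$$\|\phi(W^\top YW)-\phi(Y)\|\le4\tau\,\phi(\|Y\|).$$

The lemma covers $\mu_L$, with $\nu$ a point mass. It also covers $y^p$ for $0<p<1$, with $d\nu\propto t^{-p}dt$.

*Proof.* It suffices to treat $\phi(y)=y/(1+ty)$. For $\tilde Y=W^\top YW$,

$$\tilde Y-Y=\tilde Y(I-W^{-1})+(W^\top-I)Y.$$

Multiplying by $(I+t\tilde Y)^{-1}$ on the left and $(I+tY)^{-1}$ on the right gives

$$\phi(\tilde Y)-\phi(Y)=\phi(\tilde Y)(I-W^{-1})(I+tY)^{-1}+(I+t\tilde Y)^{-1}(W^\top-I)\phi(Y).$$

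Now use $\|I-W^{-1}\|\le4\tau/3$ and $\|\phi(\tilde Y)\|\le\frac{25}{16}\phi(\|Y\|)$. ∎

### 3.3 Ingredient 3: The zoom step

**Lemma 3.8 (Zoom step).** *Let $Y\succeq0$ have cost $q$, let $Z\succeq0$ be known, and let $N\ge1$. Define*

$$T=I+(N-1)Y,\qquad V_0=(I+(N-1)Z)^{-1},$$
$$V=2V_0-V_0TV_0,\qquad Y^+=N\,VTYV.$$

*Then $Y^+\succeq0$ has cost $4q$, and*

$$Y^+=W^\top\mu_N(Y)W,\qquad\text{where } W=TV\ \text{ and }\ \|W-I\|\le N^2\|Y-Z\|^2.$$

*Proof.* Each of the four factors of $VTYV$ uses $Y$ once. The congruence follows from $\mu_N(Y)=NYT^{-1}$ and the symmetry of $T$ and $V$. Finally, $W=I-(I-TV_0)^2$ and $I-TV_0=(N-1)(Z-Y)V_0$. ∎

We iterate this step with $N=\theta^{-1/4}$, where $\theta$ is the current error bound from Lemma 3.6. Each step multiplies $\log(1/\theta)$ by at most $1-p/4$. Section A.1 proves the outcome.

**Proposition 3.9 (Resolvents).** *Let $D\ge2$, $0<\rho\le1/2$, and $\theta(L)\le D\rho$. We can construct a symmetric matrix within $\rho$ of $\mu_L(A)$ at cost $(D\ell/p)^{O(1/p)}$.*

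### 3.4 Ingredient 4: Hinges

A concave function may have corners. We treat them through the hinge functions $h_s(x)=\min\{x/s,1\}$. The next lemma is proved in Section A.2.

**Lemma 3.10 (Hinges).** *Let $0<s<1$, $D\ge2$, and $0<\rho\le1/2$. If $2\ell\delta/(pf(s))\le D\rho$, we can construct a symmetric matrix within $\rho$ of $h_s(A)$ at cost $(D\ell/p)^{O(1/p)}$.*

Approximating $f$ uniformly to error $\delta/K$ could take polynomially many hinges in $1/\delta$. We instead match its derivative to a modest relative accuracy and read the remainder from $B$.

### 3.5 Result: Refinement and learning

*Proof of Theorem 3.4.* Put $\eta=\delta/K$, $s_0=g(\eta/4)$, and $\xi=1/(4K\ell)$. Define

$$f_0(x)=\int_0^x\min\{f'(y),f'(s_0)\}\,dy.$$

Then $0\le f-f_0\le\eta/4$. By (2), $f_0'$ takes values in $[p,1/s_0]$, and $s_0\ge(\eta/4)^{1/p}$.

Round $f_0'$ down to an integer power of $1+\xi$ and integrate. The result is a concave piecewise-linear function

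$$F(x)=c_0x+\sum_{i=1}^mc_ih_{s_i}(x),\qquad c_i\ge0,\quad s_0\le s_i<1,\quad m\le(K\ell/p)^{O(1)}.$$

For $i\ge1$ we have $c_i\le F(s_i)\le f(s_i)$.

The remainder $r=f_0-F$ satisfies $0\le r'\le\xi f'$ almost everywhere. Thus $\operatorname{Lip}(r\circ g)\le\xi$, and Imported Theorem 3.5 gives

$$\|r(A)-r(g(B))\|\le\xi\ell\delta=\eta/4.$$

Apply Lemma 3.10 at each $s_i$ with $\rho_i=\eta/(8mf(s_i))\le1/2$ and $D=16K\ell m/p$. Call the resulting matrices $H_i$, and set

$$M=r(g(B))+c_0A+\sum_{i=1}^mc_iH_i.$$

Its error is at most $\eta/4+\eta/4+\sum_ic_i\rho_i\le\eta$. Its cost is $(K\ell/p)^{O(1/p)}$. ∎

*Proof of Theorem 3.3.* We first boost the learner. Run it $O(\log 2J)$ times, and select the output that is the center of the smallest ball containing a strict majority of the outputs. If a strict majority of runs succeed, the triangle inequality gives approximation factor $3\alpha$. With probability at least $0.99$, this happens at every stage.

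Whenever $\|f(A)-B_j\|\le\delta_j$, Theorem 3.4 gives

$$\|f(A)-B_{j+1}\|\le3\alpha\,\mathrm{OPT}+(3\alpha+1)\frac{\delta_j}{16\alpha}\le3\alpha\,\mathrm{OPT}+\frac{\delta_j}4.\tag{3}$$

Let $j_*$ be the first $j<J$ with $\delta_j<12\alpha\,\mathrm{OPT}$, or $J$ if there is none. By (3) and induction, $\|f(A)-B_j\|\le\delta_j$ for all $j\le j_*$. In particular, the stopping test does not fire before stage $j_*$. There are three cases.

- If $j_*=J$, the error is at most $\delta_J\le\delta$.
- If $1\le j_*<J$, the accepted later steps move the output by at most $\sum_{j\ge j_*}2\delta_j=4\delta_{j_*}$. The error is at most $5\delta_{j_*}<60\alpha\,\mathrm{OPT}$.
- If $j_*=0$, then $1<12\alpha\,\mathrm{OPT}$. By (3), the error of $B_1$ is at most $6\alpha\,\mathrm{OPT}$. Later steps add at most $2<24\alpha\,\mathrm{OPT}$.

For the variant, stop at the first $j$ with $\delta_j<12\alpha\delta$. Since $\mathrm{OPT}\le\delta$, the matrix $B_j$ has error at most $\delta_j$. Refine with $K=24\alpha^2/\varepsilon$ and run the original learner once. If it succeeds, the error is at most $\alpha\,\mathrm{OPT}+(\alpha+1)\delta_j/K\le\alpha\,\mathrm{OPT}+\varepsilon\delta$. ∎

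## 4 Case studies

Let $n\ge4$. When $n$ is a power of two, a symmetric matrix is *HODLR of rank $k$* if recursive bisection of its indices produces off-diagonal blocks of rank at most $k$. Both corollaries below are proved in Section B.

**Corollary 4.1 (Three structures).** *In the setting of Theorem 3.3, write $\Phi=(2p^{-1}\log(eR))^{O(1/p)}$. Each of the following holds with probability at least $0.99$.*

1. ***Low-rank corrections.** Let $S$ be any known symmetric matrix, and put $E=f(A)-S$. With $\Phi k\log n$ matvecs, we find $C$ of rank at most $2k$ such that*
$$\|E-C\|\lesssim\sigma_{2k+1}(E)+\delta,\qquad\|E-C\|_F^2\lesssim\sum_{j>k}\sigma_j(E)^2+k\delta^2.$$
2. ***Banded matrices.** With $\Phi(w+\log n)$ matvecs, we find a bandwidth-$w$ approximation of $f(A)$ with error $O(\mathrm{OPT})+\delta$.*
3. ***Hierarchical matrices.** If $f(A)$ is within $\delta$ of a rank-$k$ HODLR matrix, we find one within $O(\delta\log n)$ using $\Phi k(\log n)^{O(1/p)}$ matvecs.*

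For $S=0$, the Frobenius bound is a guarantee of the funNyström type. The corollary extends it to an arbitrary baseline $S$, at the price of more passes and the growth condition.

The zoom step also solves linear systems.

**Corollary 4.2 (Preconditioning with a fractional power).** *Suppose $\kappa^{-1}I\preceq A\preceq I$, and we know a symmetric $B$ with $\|A^p-B\|\le\kappa^{-p}$ for some $p\in(0,1]$. For $0<\varepsilon\le1$, we can compute $A^{-1}y$ to error $\varepsilon\|y\|$ with*

$$\big(2p^{-1}\log(e\kappa)\big)^{O(1/p)}\log(e/\varepsilon)\ \text{ matvecs.}$$

The obvious preconditioner $B^{1/p}$ can make the condition number worse. Let $B=\operatorname{diag}(1,\kappa^{-p})$, and let $A$ be $B^{1/p}$ rotated through an angle with sine $\kappa^{-p}$. The symmetrically preconditioned matrix has determinant one and a diagonal entry at least $\kappa^{1-2p}$. Its condition number is at least $\kappa^{2-4p}$, which exceeds $\kappa$ when $p<1/4$ and $\kappa>1$.

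## 5 Lower bounds

A family $\{B_+,B_-\}$ of two symmetric matrices has a $(1,3)$-learner. It queries a top singular vector of $B_+-B_-$ and picks the closer prediction. Our lower bounds use only such families, so they measure the overhead itself.

Fix $\varepsilon\in(0,1/4)$. Consider inputs $0\preceq A\preceq bI$ for which $f(A)$ is within $\varepsilon\|B_+-B_-\|$ of one of $B_\pm$. Call the pair *$q$-hard* if every algorithm that identifies the right one with probability at least $2/3$ needs at least $q$ matvecs with $A$.

**Theorem 5.1.**

1. *Let $f\not\equiv0$ be concave and nondecreasing on $[0,\infty)$ with $f(0)=0$. Suppose $f(x)/x^p$ is nondecreasing for no $p>0$. For every $q$, there exist $b$ and a $q$-hard pair with $\|B_+-B_-\|=f(b)$.*
2. *Let $f(x)=x^p$ with $0<p\le1/4$. For all large $b$, there is a $q$-hard pair with $\|B_+-B_-\|=1$ and $q\ge c_{p,\varepsilon}(\log b)^{1/(8p)}$, where $c_{p,\varepsilon}>0$.*

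Take $\delta=\|B_+-B_-\|/4$. For any constant $C$, error $C\cdot\mathrm{OPT}+\delta$ identifies the right matrix once $\varepsilon$ is small enough.

In part 1 we have $R=4$, so the overhead cannot be bounded by any function of $\alpha$ and $R$. This applies to $\log(1+x)$ and $x/(1+x)$. In part 2 we have $R=4b^p$, so the exponent in Theorem 3.3 is optimal up to a constant. The proof is in Section C.

## 6 Conclusion

For concave functions with a positive growth exponent, structured approximation of $f(A)$ in the spectral norm costs only a polylogarithmic factor more than approximation of a directly accessible matrix. No other concave function vanishing at zero has this property at all scales. We leave open the overhead for general families in the Frobenius norm and the stability of the zoom step in floating-point arithmetic.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.9

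Put $\theta_*=(p/(256D))^2$, $L_0=1$, and $Y_0=A$. Write $\theta_j=\theta(L_j)$. While $L_j<L$ and $\theta_j\le\theta_*$, set

$$N_j=\min\{\theta_j^{-1/4},L/L_j\},\qquad L_{j+1}=N_jL_j,$$

and obtain $Y_{j+1}$ by applying Lemma 3.8 to $(Y_j,Z_{L_j},N_j)$. Let $J$ be the number of steps.

**Number of steps.** By Lemma 3.6, every step except possibly the last satisfies

$$\theta_{j+1}\ge\theta_j^{1-p/4}\ge e^p\theta_j.\tag{4}$$

We have $\theta_0\ge\delta$, and a step requires $\log(1/\theta_j)\ge1$. Hence $J\le1+(4/p)\log\ell$, and $Y_J$ has cost $4^J\le4\ell^{6/p}$.

**Error.** We claim that

$$\sup_{N\ge1}\|\mu_N(Y_j)-\mu_{NL_j}(A)\|\le d_j:=32\sum_{i<j}\theta_i^{3/2}.\tag{5}$$

For $1\le j\le J$, (4) and $1-e^{-p}\ge p/2$ give

$$d_j\le\frac{64}p\,\theta_*^{1/2}\theta_{j-1}=\frac{\theta_{j-1}}{4D}\le\min\{\theta_j,\rho/4\}.\tag{6}$$

Claim (5) is trivial for $j=0$. Suppose it holds for some $j<J$. Then $\|Y_j-Z_{L_j}\|\le2\theta_j$ and $\|\mu_{N_j}(Y_j)\|\le2$. Lemma 3.8 gives

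$$Y_{j+1}=W^\top\mu_{N_j}(Y_j)W,\qquad\|W-I\|\le4\theta_j^{3/2}\le1/4.$$

Since $\mu_N(2)\le2$, Lemma 3.7 yields

$$\|\mu_N(Y_{j+1})-\mu_{NN_j}(Y_j)\|\le32\theta_j^{3/2}\quad\text{for every }N\ge1.$$

This proves (5) for $j+1$.

**Last stage.** Put $N=L/L_J$. Either $N=1$, or $\theta_J>\theta_*$ and $N^p\le\theta(L)/\theta_J\le D/\theta_*$. In both cases $N\le(D/p)^{O(1/p)}$.

By (5) and (6), $0\preceq Y_J\preceq2I$, and $\mu_N(Y_J)$ is within $\rho/4$ of $\mu_L(A)$. The matrix $I+(N-1)Y_J$ has spectrum in $[1,2N]$. By (1), a polynomial in $Y_J$ of degree $O(N\log(N/\rho))$ is within $\rho/2$ of $\mu_N(Y_J)$. Since $\rho\ge\delta/D$, the total cost is $(D\ell/p)^{O(1/p)}$. ∎

### A.2 Proof of Lemma 3.10

We first treat the absolute value, using the classical trapezoidal rule in a logarithmic variable.

**Lemma A.1.** *Let $U$ be symmetric with cost $q$ and $\|U\|\le2$. Suppose we know a symmetric $U_0$ with $\|U-U_0\|\le D\tau$, where $D\ge1$ and $0<\tau\le1/2$. We can construct a symmetric matrix within $O(\tau)$ of $|U|$ at cost $O(qD^4\log^3(eD/\tau))$.*

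*Proof.* Let $h=1/\log(e/\tau)$ and $t_j=e^{jh}$. The Fourier transform of $\operatorname{sech}x$ is $\pi\operatorname{sech}(\pi\omega/2)$. For $u\ne0$, Poisson summation therefore gives

$$\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{t_ju^2}{u^2+t_j^2}=\frac{h|u|}\pi\sum_j\operatorname{sech}(jh-\log|u|)=|u|\big(1+O(e^{-\pi^2/h})\big).$$

Keeping only the $O(\log^2(e/\tau))$ nodes in $[\tau,1/\tau]$ leaves error $O(\tau)$ on $[-2,2]$.

For each retained node $t$, put $G=U^2+t^2I$ and $G_0=U_0^2+t^2I$. The inequality $\|Uv\|\le\|U_0v\|+Dt\|v\|$ gives $G\preceq3D^2G_0$, and likewise $G_0\preceq3D^2G$. So $H=G_0^{-1/2}GG_0^{-1/2}$ has cost $2q$ and spectrum in $[1/(3D^2),3D^2]$.

Use (1) to invert $H$ to error $\tau^2$, and substitute into

$$U^2G^{-1}=I-t^2G_0^{-1/2}H^{-1}G_0^{-1/2}.$$

The error is at most $\tau^2$ per node, and the weights $2ht_j/\pi$ sum to $O(1/\tau)$. ∎

*Proof of Lemma 3.10.* Put $L=1+1/s$. Since $1/L\ge s/2$, (2) gives $\theta(L)\le D\rho$. Define

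$$U=(A-sI)(A+sI)^{-1}=\frac{2\mu_L(A)}{1+s}-I,\qquad P=\frac{|U|-U}2.$$

Checking each eigenvalue shows that $0\preceq P\preceq I$ and $h_s(A)=2(I+P)^{-1}-I$.

Let $\tau=c\rho/\log(e/\rho)$ for a small absolute constant $c$, and put $D_1=D\rho/\tau$. Since $\rho\ge\delta/D$, we have $D_1\le(D\ell)^{O(1)}$.

Proposition 3.9, with parameters $(D_1,\tau)$, gives a symmetric $\tilde U$ within $2\tau$ of $U$. This matrix is within $4D_1\tau$ of the known matrix $2Z_L/(1+s)-I$. Lemma A.1 therefore gives $|\tilde U|$ to error $O(\tau)$. Imported Theorem 3.5 gives

$$\big\||\tilde U|-|U|\big\|\lesssim\tau\log(e/\tau).$$

For small enough $c$, we obtain a symmetric $\tilde P$ within $\rho/10$ of $P$. Then $I+\tilde P$ has spectrum in $[1/2,3]$, and $2(I+\tilde P)^{-1}-I$ is within $\rho/2$ of $h_s(A)$. One more use of (1) completes the proof. ∎

## B Proofs for Section 4

### B.1 Low-rank and banded matrices

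Randomized subspace iteration is an $(O(k\log n),2)$-learner for matrices of rank at most $2k$ (Musco & Musco, 2015). Applying it to $M-S$ in Theorem 3.3 proves the spectral bound in part 1. Weyl's inequality gives

$$\|E-C\|_F^2\le3k\|E-C\|^2+\sum_{j>k}\sigma_j(E)^2.$$

Since $k\sigma_{2k+1}(E)^2\le\sum_{j>k}\sigma_j(E)^2$, the Frobenius bound follows.

For part 2, we analyze a block version of the estimator of Amsel et al. (2024). Write $M=B_*+E$, where $B_*$ is a best bandwidth-$w$ approximation. Split the indices into consecutive blocks of size $\max\{w,1\}$. For a block $a$, let $\bar a$ be its union with the adjacent blocks.

Draw an $n\times k'$ standard Gaussian matrix $G$ with $k'=O(w+\log n)$. Estimate block row $a$, on the columns $\bar a$, by $(MG)_aG_{\bar a}^\dagger$. Its difference from the corresponding part of $B_*$ is

$$E_{a,\bar a}+E_{a,\bar a^c}\,G_{\bar a^c}\,G_{\bar a}^\dagger.$$

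The outer factors of the second term have rank $O(w+1)$ and are independent of $G_{\bar a^c}$. By rotation invariance and the standard Gaussian singular-value bounds, that term has norm $O(\|E\|\sqrt{(w+\log n)/k'})$ with probability at least $1-n^{-10}$.

The resulting block-tridiagonal estimate is therefore within $O(\|E\|)$ of $B_*$. Returning the nearest bandwidth-$w$ matrix gives an $(O(w+\log n),O(1))$-learner. Apply Theorem 3.3. ∎

### B.2 Hierarchical matrices

**Lemma B.1.** *Let $X$ be symmetric, and let $\tau>0$ and $\Lambda\ge2$ be known. Suppose $\|X\|\le\Lambda\tau$ and $\|X-C\|\le\tau$, where $C$ is symmetric and block diagonal on a known partition, with blocks of rank at most $k$. Then $k(\Lambda\log n)^{O(1)}$ products with $X$ recover $C$ to error $O(\tau)$ with probability at least $1-n^{-3}$.*

*Proof.* There is a polynomial $\phi:[-\Lambda\tau,\Lambda\tau]\to[0,1]$ of degree $O(\Lambda\log(n\Lambda))$ that is within $1/(n\Lambda)$ of $0$ for $|x|\le\tau$ and of $1$ for $|x|\ge2\tau$. To construct it, use Jackson's theorem to reach error $1/3$ and compose with a majority polynomial.

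Put $P=\phi(X)$, so $\|X-PX\|\le2\tau$. If there are $m$ blocks, at most $km$ eigenvalues of $X$ lie outside $[-\tau,\tau]$. Hence $\|P\|_F^2\le2km$.

Estimate each block row's squared Frobenius norm within a factor of two, using $O(\log n)$ Gaussian vectors. Accept the blocks with estimate at most $8k$. At least half are accepted, and each accepted block $a$ has $\|P_{a,:}\|_F^2\le16k$.

Draw a Gaussian $G$ with $k'=O(\Lambda^2k+\log n)$ columns, and let $O_a$ be an orthonormal basis for the range of $P_{a,:}G$. The range-finder bound of Halko et al. (2011, Section 10) gives, with probability $1-e^{-\Omega(k')}$,

$$\|(I-O_aO_a^\top)P_{a,:}\|\lesssim\|P_{a,:}\|_F/\sqrt{k'}\lesssim1/\Lambda.$$

Multiplying by $X$ shows that $\|(I-O_aO_a^\top)C_{aa}\|\lesssim\tau$.

Repeat on the principal submatrix of the unaccepted blocks. After $O(\log n)$ rounds, $O=\operatorname{diag}(O_a)$ satisfies $\|C-OO^\top COO^\top\|\lesssim\tau$. The matrix $O^\top XO$ is within $\tau$ of a matrix of bandwidth $k'$. Recover it with the learner of Section B.1 and multiply by $O$ and $O^\top$. A union bound finishes the proof. ∎

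*Proof of Corollary 4.1, part 3.* Put $K=C_1\log n$ for a large constant $C_1$. Let $B_*$ be a rank-$k$ HODLR matrix within $\delta$ of $f(A)$. Suppose we have a rank-$k$ HODLR matrix $B$ with error at most $\Delta$, where $K\delta\le\Delta\le1$. We show how to halve $\Delta$.

Take $M$ from Theorem 3.4, and put $X=M-B$ and $\tau=2\Delta/K$. Then $\|X\|\le K\tau$, and $X$ is within $\tau$ of $B_*-B$.

Write $n=2^d$. Let $\Pi_j$ retain the $2^j$ diagonal blocks at level $j$, and put $\Pi_{d+1}=0$. The matrices

$$C_j'=(\Pi_j-\Pi_{j+1})(B_*-B),\qquad0\le j\le d,$$

sum to $B_*-B$. Each is block diagonal with blocks of rank at most $4k$.

We have $\Pi_jX=\mathbb E[\Sigma X\Sigma]$, where $\Sigma$ multiplies each block by an independent sign. By the matrix Hoeffding inequality (Tropp, 2012), an average of $O(K^2\log n)$ samples is within $\tau$ of $\Pi_jX$ with probability at least $1-n^{-3}$. Differences of these averages are within $4\tau$ of $C_j'$ and have norm at most $2K\tau$.

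Lemma B.1 recovers each $C_j'$ to error $O(\tau)$. We thus know $B_*$ to error $O(\tau\log n)$ with probability at least $2/3$, which we boost as in Section 3.5. Project onto the rank-$k$ HODLR matrices. The new error is $O(\tau\log n)+\delta\le\Delta/2$ when $C_1$ is large.

Start from $B=0$ and $\Delta=1$, and repeat until $\Delta<K\delta$. ∎

### B.3 Linear systems

*Proof of Corollary 4.2.* Run Section A.1 with $f(x)=x^p$, $\delta=\kappa^{-p}$, $L=\kappa$, $\rho=1/4$, and $D=4\ell/p$. Since $\mu_\kappa(A)\succeq I/2$, (5) gives $\mu_N(Y_J)\succeq I/4$. Thus $I/(4N)\preceq Y_J\preceq2I$.

Every factor in every zoom step is therefore invertible. With $T$ and $V$ taken from step $j$, we have exactly

$$Y_j^{-1}=N_j\,VY_{j+1}^{-1}VT.$$

Here $\|T\|\le2N_j$ and $\|V\|=\|T^{-1}W\|\le5/4$. Unrolling gives $A^{-1}=P_1Y_J^{-1}P_2$, where $P_1,P_2$ have cost $O(4^J)$ and $\|P_1\|\|P_2\|\le4^J\kappa^2$. Invert $Y_J$ to error $\varepsilon/(4^J\kappa^2)$ by (1). ∎

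## C Proof of Theorem 5.1

### C.1 A hidden sign on a long chain

**Imported Theorem C.1 (Bubeck et al., 2016).** *Let $\Gamma$ be the Gram matrix of a fixed number of independent standard Gaussian vectors in $\mathbb R^d$. As $d\to\infty$, $(\Gamma-dI)/\sqrt d$ converges in total variation to a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians.*

**Lemma C.2.** *Let $0\preceq H\preceq bI$ be tridiagonal with indices $0,\dots,m$, and put $E=e_0e_m^\top+e_me_0^\top$. Suppose*

$$\|f(H)-\Delta-\beta E\|\le2\varepsilon|\beta|$$

*for a diagonal matrix $\Delta$ and some $\beta\ne0$. For large $d$, the pair $B_\pm=(\Delta\pm\beta E)\otimes I_d$ is $(m/8)$-hard.*

*Proof.* Draw a uniform sign $\sigma$ and independent Haar orthogonal $d\times d$ matrices $O_0,\dots,O_{m-1}$. Set

$$O_m=\sigma O_0,\qquad O=\operatorname{diag}(O_0,\dots,O_m),\qquad A=O(H\otimes I_d)O^\top.$$

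Then $\|f(A)-B_\sigma\|\le2\varepsilon|\beta|=\varepsilon\|B_+-B_-\|$.

**A stronger oracle.** Arrange sites $0,\dots,m-1$ on a cycle. *Transport* from a site $t$ to a neighbor $t'$ is multiplication by $O_{t'}O_t^\top$, with an extra factor $\sigma$ on the special edge $\{m-1,0\}$. In one round, the algorithm submits a vector at each site and receives its transports to both neighbors. Two rounds simulate one matvec with $A$. It suffices to show that $r<m/4$ rounds reveal almost nothing about $\sigma$.

**Lazy sampling.** In each round, we create one independent standard Gaussian vector at each site. If $z$ is created at $t$ and $t'$ is within distance $r$, its *local copy* at $t'$ is $\sigma z$ if the shorter arc from $t$ to $t'$ uses the special edge, and $z$ otherwise.

Each site $t$ holds a list of local copies, with span $K_t$. We maintain that $O_t$ has been sampled exactly on $K_t$. Given everything sampled so far, the matrices $O_t$ are independent and uniform subject to these restrictions. A round has two steps.

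1. At site $t$, choose a unit vector $v\perp O_tK_t$, determined by the query and the current images, such that the query lies in $O_tK_t+\operatorname{span}(v)$. Draw the new Gaussian $z$, and let $O_t$ map its normalized component in $K_t^\perp$ to $v$. That component is uniform on the unit sphere of $K_t^\perp$, which is the correct conditional law of $O_t^\top v$. Add $z$ to the list.
2. Simultaneously, each site adds its local copies of any new vectors held by its neighbors. Orthonormalize the additions against $K_t$. Let $O_t$ map them to a uniformly random orthonormal family in the complement of its current image.

Transport maps the image of a local copy to the image of the corresponding copy at the neighbor. All replies are therefore determined by linearity.

No vector travels farther than $r$, and the labels in each list are deterministic. Every image is computed from the queries, earlier images, the Gram matrix of the local copies at its site, and independent randomness. The rule does not otherwise involve $\sigma$.

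**The Gram matrices.** Let $\Gamma$ be the Gram matrix of all $mr$ Gaussian vectors. Since $2r<m/2$, the inner product of two local copies equals the corresponding entry of $\Gamma$, multiplied by $\sigma$ exactly when the shorter arc between their creation sites uses the special edge.

The transcript is thus a randomized function of $\Gamma$ with a fixed set of off-diagonal entries multiplied by $\sigma$. The limit law in Imported Theorem C.1 is invariant under those sign changes. The two transcript laws therefore have total variation distance $o(1)$ as $d\to\infty$, uniformly over algorithms. The success probability is at most $1/2+o(1)$. ∎

### C.2 Functions with no growth exponent

Fix $m\ge8q$. Let $\mathcal L$ be the Laplacian of the path on $0,\dots,m$, and put $P=\operatorname{diag}(\gamma,1,\dots,1,\gamma)$ with $\gamma>0$. The matrix $P\mathcal LP$ is positive semidefinite and tridiagonal. Its kernel is spanned by a unit vector $u\propto(\gamma^{-1},1,\dots,1,\gamma^{-1})$.

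Put $u_0=(e_0+e_m)/\sqrt2$, and choose $\gamma$ so small that $\|uu^\top-u_0u_0^\top\|\le\varepsilon/2$. Let $\Lambda$ be the ratio of the largest and smallest nonzero eigenvalues of $P\mathcal LP$.

The hypothesis on $f$ implies $\inf_{x>0}xf'(x)/f(x)=0$. By concavity, some $x>0$ satisfies

$$f(\Lambda x)-f(x)\le\Lambda xf'(x)\le(\varepsilon/2)f(x).$$

Set $b=\Lambda x$, and scale $P\mathcal LP$ to a matrix $H$ with nonzero spectrum in $[x,b]$. Then

$$\|f(H)-f(b)(I-u_0u_0^\top)\|\le\varepsilon f(b).$$

Lemma C.2 applies with $\beta=-f(b)/2$. This proves part 1.

### C.3 Fractional powers

Let $H_0$ be the $2\times2$ matrix with all entries $1/2$, so $H_0^p=H_0$. Define $S_{j+1}=S_j^{1/(1-3p)}$, where $S_0$ is large in terms of $p$ and $\varepsilon$. We construct positive-semidefinite tridiagonal matrices $H_j$ on paths with $2^j$ edges, with $\|H_j\|\le2S_j$.

Write $S=S_{j+1}$. For each edge $\{i,i+1\}$ with entry $h=(H_j)_{i,i+1}$, form the row

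$$\sqrt{|h|/S}\,\big(e_i-\operatorname{sign}(h)\,e_{i+1}\big)^\top.$$

Let $C$ have these rows, and define

$$H_{j+1}=\begin{pmatrix}I&C\\0&I\end{pmatrix}^{\!\top}\begin{pmatrix}SI&0\\0&H_j\end{pmatrix}\begin{pmatrix}I&C\\0&I\end{pmatrix}=\begin{pmatrix}SI&SC\\SC^\top&H_j+SC^\top C\end{pmatrix}.$$

The lower-right block is diagonal, because $SC^\top C$ cancels each off-diagonal entry of $H_j$. Placing each new index at the midpoint of its edge makes $H_{j+1}$ tridiagonal on a path twice as long, with the same endpoints.

Each row and column of $C$ has at most two nonzero entries, so

$$\|C\|\le2\sqrt{2S_j/S}\le3S^{-3p/2}.$$

For large $S_0$ we have $\|C\|\le1/4$ and $2S_j\le S$, and hence $\|H_{j+1}\|\le2S$. Lemma 3.7 gives

$$\|H_{j+1}^p-(S^pI\oplus H_j^p)\|\le12S_{j+1}^{-p/2}.$$

These errors sum to at most $\varepsilon$ when $S_0$ is large. Every $H_j$ with $2S_j\le b$ therefore satisfies Lemma C.2 with $m=2^j$ and $\beta=1/2$.

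For $p\le1/4$, convexity gives $\log\frac1{1-3p}\le8p\log2$. Hence

$$\log S_j\le2^{8pj}\log S_0.$$

The largest $j$ with $2S_j\le b$ thus has $2^j/8\ge c_{p,\varepsilon}(\log b)^{1/(8p)}$. This proves part 2. ∎
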